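# The Optimal Number of Hadamard Samples for Recovery in Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive imaging with binary masks is commonly modelled by sampling Walsh–Hadamard coefficients of a function which is sparse, level by level, in a Daubechies wavelet basis. The existing recovery guarantees rest on coherence estimates between the two bases. They contain extra logarithmic factors, and leave open how many samples the problem requires.

We determine this number up to constants, in every dimension, for periodic and boundary wavelets. Let level $l$ contain $N_l$ wavelets. For each fixed $f\in\mathcal L^2$ we ask, with probability $1-\delta$, for an $\mathcal L^2$-error at most $1+\epsilon$ times that of the best approximation with $s_l$ terms from level $l$. For $\delta\le 1/8$ the necessary and sufficient number of samples is of order
$$\sum_l \min\Big\{N_l,\ s_l\log\frac{eN_l}{\delta s_l}\Big\},$$
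with constants depending on the basis, the dimension and $\epsilon$. A nonadaptive random pattern attains this bound, and adaptive Hadamard sampling cannot improve its order.

For fixed $\delta$, no nonadaptive linear measurements do better by more than a constant factor, and the decoder runs in time linear in the total sparsity and polynomial in the number of levels. If only the total sparsity $s$ among the first $N$ wavelets is known, the optimal number of nonadaptive Hadamard samples is instead of order $s\log^2(eN/s)$.

## Overview

Section 1 describes the problem and the results. Sections 2 and 3 develop what we need about wavelets and the Hadamard transform. The recovery theorem is proved in section 4, and the matching lower bounds in section 5.

# 1 Introduction

## 1.1 Motivation

Single-pixel cameras and fluorescence microscopes observe an image through masks taking two values. A standard model for such measurements is the Walsh transform. For $n=\sum_i n_i2^{i-1}\in\mathbb Z_+$ and $x=\sum_i x_i2^{-i}\in[0,1)$, the Paley ordered Walsh function is $w_n(x)=(-1)^{\sum_i n_ix_i}$. Tensor products give an orthonormal basis $\{w_n\}_{n\in\mathbb Z_+^d}$ of the real space $\mathcal L^2=\mathcal L^2([0,1)^d)$. A *sample* of $f$ is one of the numbers
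$$\check f(n)=\langle f,w_n\rangle .$$

As the sparsifying basis we fix an orthonormal Daubechies basis $\{\psi_\lambda\}$ with $\nu\ge1$ vanishing moments. It may be periodic or built from the boundary wavelets of [12], and for $d>1$ we use the usual isotropic tensor construction. The basis is divided into levels $l\ge j_0\ge1$, and level $j_0$ includes the coarsest scaling functions. Level $l$ has $N_l$ elements, where $2^{ld}\le N_l\le 2^{(l+1)d}$.

**Definition 1.1 (Sparsity in levels [3]).** Let $\mathbf s=(s_{j_0},\dots,s_r)$ be integers with $0\le s_l\le N_l$ and $s=\sum_l s_l\ge1$. Put $s_l=0$ for all other $l$. Let $\Sigma_{\mathbf s}$ be the set of functions with at most $s_l$ nonzero wavelet coefficients in level $l$, for every $l$, and let
$$\sigma_{\mathbf s}(f)=\min_{g\in\Sigma_{\mathbf s}}\|f-g\| .$$

All unmarked norms are $\mathcal L^2$-norms, Euclidean norms or the corresponding operator norms.

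Antun [5] proved that in one dimension the Walsh and Daubechies bases are asymptotically incoherent. He also observed that smoother wavelets do not improve the coherence, as they do for Fourier sampling. Each wavelet level therefore leaks slowly into the other frequency bands. His experiments with the flip test of [3] show in addition that a good sampling pattern must depend on $\mathbf s$.

This raises the questions which the coherence estimates were meant to answer. How many samples are needed, in which bands must they lie, and is anything lost by using Hadamard masks in place of freely designed measurements? We study them for the following guarantee, known as instance optimality in probability [11].

**Definition 1.2 (Scheme).** A *scheme* is a measurable randomized procedure which reads finitely many samples of $f$ and returns a function $f^\sharp\in\mathcal L^2$. It is *nonadaptive* if the set $\Omega$ of sampled frequencies is drawn independently of $f$. It has *accuracy* $(\kappa,\delta)$ if
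$$\mathbb P\big(\|f-f^\sharp\|\le\kappa\,\sigma_{\mathbf s}(f)\big)\ge1-\delta\qquad\text{for each } f\in\mathcal L^2 .$$

In particular, such a scheme recovers each $f\in\Sigma_{\mathbf s}$ exactly with probability at least $1-\delta$.

## 1.2 Earlier estimates

For the Haar basis, the Hadamard–wavelet matrix is block diagonal, and recovery guarantees were given by Moshtaghpour, Bioucas-Dias and Jacques [19]. For smoother wavelets, Hansen and Thesing [16] showed that the stable sampling rate is linear. Their result concerns linear reconstruction without subsampling.

The closest earlier results use multilevel random subsampling and $\ell^1$-minimization in one dimension. Adcock, Antun and Hansen [1] obtain uniform recovery with several logarithmic factors. Thesing and Hansen [23] obtain nonuniform recovery when the number of samples in band $k$ is of order
$$\log(s/\delta)\,\log N\ \sum_l 2^{-|k-l|/2}s_l ,$$
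where the sampling bandwidth $N$ is at least quadratic in the number of wavelets. In both papers the error is controlled by an $\ell^1$-type tail of the coefficients, which can be much larger than $\sigma_{\mathbf s}(f)$. For Fourier sampling, the cost of such logarithmic factors is studied in [2, 21].

A separate literature concerns the Hadamard or Fourier transform of a single sparse vector; see [15, 18, 17, 9], and [7, 10] for recent work. We use its methods in section 3. They do not apply directly to Daubechies wavelets. Every sample mixes the levels, and a large coefficient in one level acts as arbitrarily large noise in the others.

## 1.3 A new sampling scheme

Define
$$M_l(\delta)=\min\Big\{N_l,\ s_l\log\frac{eN_l}{\delta s_l}\Big\},\qquad M(\mathbf s,\delta)=\sum_l M_l(\delta),$$
with $M_l(\delta)=0$ if $s_l=0$. The frequency band of width $R$ around level $l$ is
$$\mathcal B_l^R=\{n\in\mathbb Z_+^d:\ \lfloor 2^{l-R}\rfloor\le|n|_\infty<2^{l+R}\}.$$
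Each frequency lies in at most $2R$ of these bands.

Let $0<\epsilon\le1$, $\kappa\ge1$ and $0<\delta\le1/8$. With constants depending only on the basis (including $d$), $\epsilon$ and $\kappa$, we prove the following.

1. A nonadaptive scheme attains accuracy $(1+\epsilon,\delta)$ with $O(M(\mathbf s,\delta))$ samples. Its running time is $s$ times a polynomial in $r/\delta$ (theorem 4.1).
2. Every scheme of accuracy $(\kappa,\delta)$, adaptive or not, needs at least a constant times $M(\mathbf s,\delta)$ samples. A nonadaptive scheme must on average place at least a constant times $M_l(\delta)$ of them in $\mathcal B_l^R$, for a fixed $R$ and every $l$ (theorem 5.4).
3. For fixed $\delta$, arbitrary nonadaptive linear measurements require the same order (theorem 5.5).
4. For fixed $\delta$, if only the total sparsity among the first $N$ wavelets is known, the optimal order for nonadaptive schemes is $s\log^2(eN/s)$ (corollary 5.6).

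**Example 1.3.** Suppose the levels up to $l_*$ are full and $s_{l_*+i}=\lfloor2^{-i}N_{l_*}\rfloor$ for $i\ge1$. Then $M(\mathbf s,\delta)=O(s)$ for fixed $\delta$. For this asymptotically sparse profile, a constant number of samples per retained coefficient gives an error within a factor $1+\epsilon$ of the best possible. ♣

The main new step is to make the interaction between the levels triangular. We construct two operators $\mathbf A$ and $\mathbf B$ close to the identity. The first turns sparse wavelet expansions into sparse arrays. The second produces arrays whose Hadamard coefficients are short combinations of samples. Since $\mathbf B\mathbf A^{-1}$ is block triangular, the levels can be recovered one at a time, from fine to coarse.

Our pattern is a union of random affine subspaces over $\mathbb F_2$, and our decoder is not $\ell^1$-minimization. Some departure from uniform subsampling within the levels is unavoidable. Already for Haar wavelets, the coupon collector example [24] forces such subsampling to use order $\min\{N_l,s_l\log s_l\}$ samples in level $l$.

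# 2 Wavelets

## 2.1 Multiresolution analysis

Put $G_j=\{0,\dots,2^j-1\}^d$ and $g_{j,k}(x)=2^{jd/2}g(2^jx-k)$. Elements of $\mathcal L^2$ are extended by zero. Thus, for $g\in\mathcal L^2$ and $k\in G_j$, the function $g_{j,k}$ is a copy of $g$ on a dyadic cube of side $2^{-j}$.

Let $\phi$ be the tensor product Daubechies scaling function on $\mathbb R^d$. It is compactly supported and refinable, and its integer translates are orthonormal and sum to one. It is Hölder continuous if $\nu\ge2$, and is the indicator of the unit cube if $\nu=1$ [13]. For $l>j_0$, let $V_l$ be the span of the levels below $l$.

We use three properties of the periodic and boundary constructions [12, 13].

- **(W1)** Each element of $V_l$ is the restriction to $[0,1)^d$ of a linear combination of the $\phi_{l,k}$, $k\in\mathbb Z^d$. Moreover, $V_l$ contains every $\phi_{l,k}$ supported in $(0,1)^d$.
- **(W2)** A basis function of level $l$ is nonzero on at most $C_0$ dyadic cubes of side $2^{-l}$. At most $C_0$ basis functions of level $l$ are nonzero on any one such cube.
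- **(W3)** There is an integer $j_1$ with the following property. For each $l$ and $j=\max\{l-j_1,0\}$, there is $u\in\mathcal L^2$ such that all $u_{j,k}$, $k\in G_j$, are basis functions of level $l$.

For (W3), take $u$ to be a wavelet of a fixed level $j_1$ supported in $(0,1)^d$. If $l<j_1$, take any basis function of level $l$.

## 2.2 Cutting along dyadic cubes

Let $X_0$ be the finite-dimensional space spanned by the restrictions of the $\phi(\cdot-k)$ to $[0,1)^d$. Define
$$X_j=\operatorname{span}\{g_{j,k}:g\in X_0,\ k\in G_j\}.$$
These spaces are nested, since $\phi$ is refinable. The space $X_j$ contains the space $S_j$ of functions constant on dyadic cubes of side $2^{-j}$. By (W1) it also contains $V_j$ when $j>j_0$. Hence
$$\mathcal L^2=\bigoplus_{j\ge0}Y_j,\qquad Y_0=X_1,\qquad Y_j=X_{j+1}\ominus X_j\quad(j\ge1).$$

Choose an orthonormal basis $\theta^1,\dots,\theta^D$ of $X_1$ whose first $D'$ elements span $X_1\ominus X_0$. The functions $\theta^i_{j,k}$, $k\in G_j$, form an orthonormal basis of $Y_j$, where $i\le D$ for $j=0$ and $i\le D'$ for $j\ge1$. This is the multiwavelet construction of Alpert [4], with $X_0$ in place of a space of polynomials.

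We identify a function $f$ with its coefficients in this basis, and write
$$f_j^i=(\langle f,\theta^i_{j,k}\rangle)_{k\in G_j},\qquad f_j=(f^i_j)_i .$$
We call $j$ the *scale*, and reserve the word level for the Daubechies basis.

Finally, let $U_R$ be the span of those $\phi_{R,k}$ which are supported in $(0,1)^d$. Both $U_R$ and $S_R$ are subspaces of $X_R$.

**Lemma 2.1.** *There are $C,\gamma>0$ such that, if $P$ is the orthogonal projection onto $S_R$ or onto $U_R$, then*
$$\|g-Pg\|\le C2^{-\gamma R}\|g\|\qquad (g\in X_1,\ R\ge1).$$

*Proof.* The space $X_1$ is finite-dimensional. On each of the $2^d$ dyadic cubes of side $1/2$, the function $g$ therefore has Hölder norm at most $C\|g\|$. This proves the claim for $S_R$.

For $U_R$, both $g$ and $Pg$ are bounded by $C\|g\|$. On each of these cubes, $g$ agrees with a linear combination of the $\phi_{R,k}$. By orthonormality and compact support, $Pg(x)=g(x)$ whenever $x$ is farther than $C2^{-R}$ from the boundaries of the cubes. The remaining set has measure $O(2^{-R})$. □

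## 2.3 Two triangular operators

The basis $\theta^i_{j,k}$ is not itself sufficient. One Daubechies wavelet may have nonzero coefficients at every coarser scale, and the $\theta^i$ need not be step functions. We repair these two defects by two different perturbations, each adding a small multiple of finer basis functions. Changes of basis of this kind are reminiscent of lifting [22].

**Lemma 2.2.** *For $0<\eta\le1/20$ there are an integer $R>j_0$ and operators $\mathbf A,\mathbf B$ on $\mathcal L^2$ with the following properties.*

*(a) We have $\|\mathbf A-\mathbf I\|\le\eta$ and $\|\mathbf B-\mathbf I\|\le\eta$. The components $((\mathbf A-\mathbf I)f)_j$ and $((\mathbf B-\mathbf I)f)_j$ depend only on $f_{j+1},\dots,f_{j+R-1}$. Their entries on a given cube depend only on coefficients belonging to subcubes of that cube.*

*(b) If $\psi_\lambda$ has level $l$, then $(\mathbf A\psi_\lambda)^i_j=0$ unless $j\le l<j+R$. Each of these vectors has at most $C_0$ nonzero entries.*

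*(c) There are $b^1,\dots,b^D\in S_R$ such that $(\mathbf Bf)^i_j=(\langle f,b^i_{j,k}\rangle)_{k\in G_j}$. The functions $b^1,\dots,b^{D'}$ have mean zero.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $X_1$, and let $P$ be either projection from lemma 2.1. The map $\Pi P|_{X_1}$ is within $C2^{-\gamma R}$ of the identity. For large $R$ we may therefore define
$$L=P\,(\Pi P|_{X_1})^{-1}:X_1\to X_R .$$
It satisfies $\Pi Lg=g$ and $\|Lg-g\|\le C'2^{-\gamma R}\|g\|$. Fix $R>j_0$ so large that $C'2^{-\gamma R}\le\eta/R$ for both choices of $P$. Then
$$Lg-g\in Y_1\oplus\dots\oplus Y_{R-1},\qquad \|Lg-g\|\le\frac\eta R\|g\|. \tag{2.1}$$

Define $T$ on the basis by $T\theta^i_{j,k}=(L\theta^i)_{j,k}$. Let $Q_t$ be the projection onto $Y_t$. By (2.1), $T-\mathbf I=\sum_{t=1}^{R-1}\Delta_t$, where
$$\Delta_t\,\theta^i_{j,k}=\big(Q_t(L\theta^i-\theta^i)\big)_{j,k}\in Y_{j+t}.$$
For fixed $t$, the images belonging to different pairs $(j,k)$ are orthogonal, since they lie at different scales or on disjoint cubes. Hence $\|\Delta_t\|\le\eta/R$ and $\|T-\mathbf I\|\le\eta$.

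Let $\mathbf A=T^*$ for the projection onto $U_R$, and let $\mathbf B=T^*$ for the projection onto $S_R$. The coefficients of $T^*f$ are $\langle f,(L\theta^i)_{j,k}\rangle$, so (a) follows. For (c), take $b^i=L\theta^i$, and note that $\langle b^i,1\rangle=\langle\theta^i,1\rangle=0$ for $i\le D'$.

For (b), put $a=(L\theta^i)_{j,k}$ with $L\theta^i\in U_R$. By (W1), $a\in V_{j+R}$, so $a$ is orthogonal to every level $l\ge j+R$. For $j\ge1$ the function $a$ is also orthogonal to $X_j$, which contains every level $l<j$. Finally, $a$ is supported on one cube of side $2^{-j}$. For $j\le l$, (W2) shows that $\psi_\lambda$ is nonzero on at most $C_0$ such cubes. □

# 3 Hadamard transform

## 3.1 Walsh transform

Every frequency can be written uniquely as $2^ja+n$ with $a\in\mathbb Z_+^d$ and $n\in G_j$. We call $n$ its *residue*. The matrix $[w_n(2^{-j}k)]_{n,k\in G_j}$ is the character table of $G_j\cong\mathbb F_2^{jd}$ under digitwise addition, and hence a Hadamard matrix. The space $S_j$ is spanned by the $w_n$ with $n\in G_j$.

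The first identity below is the $d$-dimensional form of [5, lemma 6.1].

**Lemma 3.1.** *For $g\in\mathcal L^2$, $a\in\mathbb Z_+^d$ and $n,k\in G_j$,*
$$\langle g_{j,k},w_{2^ja+n}\rangle=2^{-jd/2}w_n(2^{-j}k)\,\check g(a). \tag{3.1}$$
*If $b\in S_R$ and $f\in\mathcal L^2$, then*
$$\sum_{k\in G_j}w_n(2^{-j}k)\langle f,b_{j,k}\rangle=2^{jd/2}\sum_{a\in G_R}\check b(a)\,\check f(2^ja+n). \tag{3.2}$$

*Proof.* Separating the first $j$ binary digits from the others gives
$$w_{2^ja+n}=2^{-jd/2}\sum_{k\in G_j}w_n(2^{-j}k)\,(w_a)_{j,k}.$$
Taking the inner product with $g_{j,k}$ gives (3.1). Taking it with $f$, multiplying by $\check b(a)$ and summing over $a$ gives (3.2). □

Thus one Hadamard coefficient of $(\mathbf Bf)^i_j$ is computed exactly from at most $2^{Rd}$ samples of $f$.

## 3.2 Hash tables

In the rest of this section, $N=2^p$ and $x\in\mathbb R^N$ is indexed by $\mathbb F_2^p$. Write $\hat x(\omega)=\sum_a(-1)^{\omega\cdot a}x_a$. Let $\sigma_K(x)$ be the Euclidean distance from $x$ to the vectors with at most $K$ nonzero entries.

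A linear map $h:\mathbb F_2^p\to\mathbb F_2^b$ and a point $\omega\in\mathbb F_2^p$ define the *table*
$$\mathcal T(v)=\sum_{h(a)=v}(-1)^{\omega\cdot a}x_a=2^{-b}\sum_{u\in\mathbb F_2^b}(-1)^{u\cdot v}\,\hat x(\omega+h^Tu).$$
It is computed from at most $2^b$ entries of $\hat x$, on an affine subspace. By a *procedure* we mean an algorithm which draws all its pairs $(h,\omega)$ in advance and sees $x$ only through the corresponding tables.

The ideas of this section are known. We combine the coset search of Goldreich–Levin and Kushilevitz–Mansour [15, 18], the median estimator of CountSketch [8], and the halving of the sparsity used in [14, 17]. We give full proofs because we need the precise joint dependence on the sparsity and the failure probability.

**Lemma 3.2.** *Let $K\ge1$ be an integer, let $0<\zeta<1$, and put $\tau=\sigma_K(x)/\sqrt K$. There is a procedure, depending only on $N,K,\zeta$, which reads at most $CK\log(e\max\{N/K,1\}/\zeta)$ entries of $\hat x$ and returns $z$ with*
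$$\mathbb E\,\#\{a:|z_a-x_a|>\tau\}\le\zeta K .$$
*The number of operations is at most $CK((p+1)/\zeta)^C$. The constant $C$ is absolute.*

*Proof.* Let $B=2^b$ satisfy $200K\le B<400K$. If $N\le B$, read all of $\hat x$. Assume from now on that $N>B$.

Let $S$ index the $K$ largest entries of $x$ in absolute value, so that $\|x_{S^c}\|^2=K\tau^2$. Call a set $F$ *light* if $F\cap S=\emptyset$ and $\|x_F\|^2\le\tau^2/200$. Any partition of $\mathbb F_2^p$ has at most $201K$ parts which are not light.

*One table.* Fix a linear map $\pi$ on $\mathbb F_2^p$. A *$\pi$-table* is a table with $h=g\circ\pi$, where the linear map $g$ into $\mathbb F_2^b$ and the point $\omega$ are independent and uniformly random. Suppose that $\pi^{-1}(v)$ is the disjoint union of a light set and a set $F_0$ with at most one element.

Each index outside $\pi^{-1}(v)$ falls in the bucket $g(v)$ with probability $1/B$. Thus, except with probability $K/B$, this bucket contains no element of $S\setminus F_0$. By orthogonality of the characters, the contribution to the bucket from indices outside $S\cup F_0$ has second moment at most $\tau^2/200+K\tau^2/B\le\tau^2/100$. Chebyshev's inequality gives
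$$\Big|\mathcal T(g(v))-\sum_{a\in F_0}(-1)^{\omega\cdot a}x_a\Big|\le\frac\tau2 \tag{3.3}$$
except with probability $1/200+4/100<1/16$. This also holds when $\tau=0$. Among $\rho$ independent tables, (3.3) therefore holds for more than half, except with probability $2^\rho16^{-\rho/2}=2^{-\rho}$.

*The procedure.* Let $q$ be the least integer with $2^q\ge\max\{p-b,\,10^3/\zeta\}$, and let $\rho\in\{3q,3q+1\}$ be odd. Put $n=\lceil(p-b)/q\rceil$ and $p_i=\min\{p,b+iq\}$. Draw a uniformly random invertible $p\times p$ matrix $W$ over $\mathbb F_2$, and let $\pi_i(a)$ consist of the first $p_i$ coordinates of $Wa$.

Start with the list $\mathcal C_0=\mathbb F_2^b$. At stage $i=1,\dots,n$, the candidates are all words of length $p_i$ extending a word in $\mathcal C_{i-1}$. The score of a candidate $v$ is the median of $|\mathcal T(g(v))|$ over $\rho$ new $\pi_i$-tables. Let $\mathcal C_i$ consist of the $2B$ candidates with the highest scores, or of all candidates if there are fewer.

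Finally, take $\rho$ new tables with $\pi$ the identity. For $a\in W^{-1}\mathcal C_n$, let $z_a$ be the median of $(-1)^{\omega\cdot a}\mathcal T(g(a))$ over these tables. Put $z_a=0$ elsewhere.

*The error.* There are at most $2K$ indices $a$ with $|x_a|>\tau$. Fix one of them. For $a'\ne a$, the probability that $\pi_1(a')=\pi_1(a)$ is zero if $p_1=p$, and is at most $2^{-q}/B$ otherwise. By Markov's inequality, $\pi_1^{-1}(\pi_1(a))\setminus\{a\}$ is light except with probability $201K2^{-q}/B\le2\cdot2^{-q}$. When it is light, so is the corresponding set at every later stage.

Condition on such a $W$ and on the stages before $i$, and suppose that $\pi_i(a)$ is a candidate. By (3.3), its score exceeds $\tau/2$ except with probability $2^{-\rho}$. If it has such a score and is still discarded, then at least $2B-201K\ge199K$ candidates with light fibres have scores exceeding $\tau/2$. The expected number of such candidates is at most $2B\,2^{q-\rho}$. This second event therefore has probability at most $5\cdot2^{q-\rho}$.

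Since $n\le2^q$ and $\rho\ge3q$, the index $a$ is missing from $W^{-1}\mathcal C_n$ with probability at most $8\cdot2^{-q}$. Each listed index has error greater than $\tau$ with probability at most $2^{-\rho}$, again by (3.3). The expected number of errors greater than $\tau$ is thus at most
$$16K2^{-q}+2B2^{-\rho}\le\zeta K .$$

*The cost.* The number of tables is $(n+1)\rho\le4(p-b)+8q\le C\log(eN/(K\zeta))$, and each reads at most $B$ entries. Each stage examines at most $2B\,2^q$ candidates, and $2^q\le C(p+1)/\zeta$. This gives both bounds. □

## 3.3 Recovery of a single vector

**Proposition 3.3.** *Let $1\le t\le N$ be an integer, let $0<\eta\le1$ and let $0<\delta<1$. There is a procedure which reads at most*
$$\min\Big\{N,\ C_\eta\,t\log\frac{eN}{\delta t}\Big\}$$
*distinct entries of $\hat x$ and returns $z$ with at most $2t$ nonzero entries. For each $x$, it satisfies $\|x-z\|\le(1+\eta)\sigma_t(x)$ with probability at least $1-\delta$. It uses at most $C_\eta t((p+1)/\delta)^C$ operations, with an absolute exponent $C$.*

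*Proof.* Put $x^0=x$, $t_0=t$ and $t_{i+1}=\lfloor t_i/2\rfloor$. As long as $t_i\ge1$, apply lemma 3.2 to $x^i$, using new tables and the parameters
$$\eta_i=\frac{\eta}{12(i+1)^2},\qquad K_i=\lceil t_i/\eta_i^2\rceil,\qquad \zeta_i=\frac{\delta t_i}{8(i+1)^2K_i}.$$
Call the result $y$. Let $T$ index its $t_i$ largest entries in absolute value, and put $x^{i+1}=x^i-y_T$. The output is the sum of the vectors $y_T$. By linearity, the tables of $x^i$ are computed from those of $x$ and the vectors already found.

Put $\tau=\eta_i\sigma_{t_i}(x^i)/\sqrt{t_i}$, which is at least $\sigma_{K_i}(x^i)/\sqrt{K_i}$. Call an index *bad* if $|y_a-x^i_a|>\tau$. Except with probability $\delta/(2(i+1)^2)$, there are at most $t_i/4$ bad indices. These probabilities sum to less than $\delta$, so we may assume that this bound holds in every round.

Let $S$ index the $t_i$ largest entries of $x^i$, and choose a bijection $a\mapsto a'$ from $S\setminus T$ to $T\setminus S$. Let $F$ consist of the bad indices in $T$, together with those $a\in S\setminus T$ for which $a$ or $a'$ is bad. Then $|F|\le2\lfloor t_i/4\rfloor\le t_{i+1}$.

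Outside $F$ we have $|x^{i+1}_a|\le\tau$ on $T$, while on $S\setminus T$,
$$|x^{i+1}_a|\le|y_a|+\tau\le|y_{a'}|+\tau\le|x^i_{a'}|+2\tau .$$
The entries outside $S\cup T$ are unchanged. The triangle inequality now gives
$$\sigma_{t_{i+1}}(x^{i+1})\le\sigma_{t_i}(x^i)+\sqrt{5t_i}\,\tau\le(1+3\eta_i)\,\sigma_{t_i}(x^i).$$
The process ends with $t_i=0$, and $\prod_i(1+3\eta_i)\le e^{\eta/2}\le1+\eta$. This proves the error bound.

In every round, $2^{-i-1}t\le t_i\le2^{-i}t$. The number of entries read is therefore at most
$$C_\eta\sum_{i\ge0}2^{-i}t\,(i+1)^4\Big(\log\frac{eN}{\delta t}+i+1\Big)\le C'_\eta\,t\log\frac{eN}{\delta t}.$$
There are at most $p+1$ rounds, with $K_i\le C_\eta t$ and $1/\zeta_i\le C_\eta(p+1)^6/\delta$. The bound on the number of operations follows. □

# 4 Recovery of orthonormal wavelets from Hadamard samples

## 4.1 The sampling estimate

We count arithmetic operations on real numbers and operations on bits. The decoder stores a finite set of constants depending on the basis and on $\epsilon$. These are the numbers $\check b^i(a)$ and the distinct matrix entries of $\mathbf A$ and $\mathbf B$.

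**Theorem 4.1.** *Let $0<\epsilon\le1$. There are constants $C$ and $R$, depending only on the wavelet basis and $\epsilon$, such that the following holds for every $\mathbf s$ and every $0<\delta<1$.*

*(a) Let $\delta_{j_0},\dots,\delta_r>0$ have sum at most $\delta$. There is a nonadaptive scheme of accuracy $(1+\epsilon,\delta)$ whose pattern is $\Omega=\bigcup_l\Omega_l$, where*
$$\Omega_l\subset\mathcal B_l^R,\qquad|\Omega_l|\le C\,M_l(\delta_l).$$

*(b) For a suitable choice of the $\delta_l$ we have $|\Omega|\le C\,M(\mathbf s,\delta)$. The decoder then returns the nonzero coefficients of $f^\sharp$ in the basis $\theta^i_{j,k}$ after at most $Cs(r/\delta)^{C'}$ operations, where $C'$ is absolute.*

*Proof.* Put $\eta=\epsilon/20$ and apply lemma 2.2. Define
$$\mathbf K=\mathbf B\mathbf A^{-1}-\mathbf I=(\mathbf B-\mathbf A)\mathbf A^{-1}.$$
Then $\|\mathbf K\|\le2\eta/(1-\eta)\le3\eta$. By lemma 2.2(a) and the Neumann series for $\mathbf A^{-1}$, the component $(\mathbf Kz)_j$ depends only on the $z_{j'}$ with $j'>j$.

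For each scale $j\ge0$, let $l(j)$ maximize $s_l$ over $j\le l<j+R$, and put
$$t_j=\min\{2^{jd},\ C_0R\,s_{l(j)}\}.$$
Let $f^\star\in\Sigma_{\mathbf s}$ be a best approximation to $f$, and write $x=\mathbf Af$ and $x^\star=\mathbf Af^\star$. By lemma 2.2(b), every vector $(x^\star)^i_j$ has at most $t_j$ nonzero entries. Moreover,
$$\|x-x^\star\|\le(1+\eta)\,\sigma_{\mathbf s}(f).$$

*The pattern.* For every $(j,i)$ with $t_j>0$, draw an independent copy of the procedure in proposition 3.3. Use length $2^{jd}$, sparsity $t_j$, accuracy parameter $\eta$ and failure probability $\delta_{l(j)}/(DR)$. Take the samples which, through (3.2), give the required Hadamard coefficients of $(\mathbf Bf)^i_j$. Assign these samples to $\Omega_{l(j)}$. The pattern does not depend on $f$.

For $j\ge1$ the functions $b^i$ have mean zero, so only $a\ne0$ is needed in (3.2). The frequencies used then have sup-norm in $[2^j,2^{j+R})$. For $j=0$ they lie in $G_R$, and $l(0)<R$. In both cases they belong to $\mathcal B^R_{l(j)}$.

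Write $l=l(j)$. If $t_j=2^{jd}$, the procedure reads at most $2^{jd}\le\min\{N_l,C_0Rs_l\}$ coefficients. Otherwise $t_j=C_0Rs_l$, and proposition 3.3 together with $2^{jd}\le N_l$ bounds their number by $CM_l(\delta_l)$. Each level equals $l(j)$ for at most $R$ scales, each scale has at most $D$ vectors, and each coefficient costs at most $2^{Rd}$ samples. This proves the bound on $|\Omega_l|$.

*The decoder.* We construct $z$ from fine scales to coarse scales. Put $z_j=0$ whenever $t_j=0$, which includes all $j>r$. Suppose that $t_j>0$ and that $z_{j'}$ is known for all $j'>j$. Then $(\mathbf Kz)_j$ is known, so we can form the tables of the vectors in
$$u_j=(\mathbf Bf)_j-(\mathbf Kz)_j .$$
Let $z^i_j$ be the output of the procedure on $u^i_j$. When scale $0$ has been treated, return
$$f^\sharp=\mathbf A^{-1}z .$$

*The error.* The vector $u_j$ depends only on $f$ and on the tables at finer scales. It is therefore independent of the tables at scale $j$, and proposition 3.3 applies conditionally. All calls succeed except with probability at most $\sum_l\delta_l\le\delta$.

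Put $u=\mathbf Bf-\mathbf Kz$. On the event of success,
$$\|z_j-u_j\|\le(1+\eta)\|u_j-x^\star_j\|$$
for every $j$. This includes the scales with $t_j=0$, where $z_j=x^\star_j=0$. Squaring and summing gives $\|z-u\|\le(1+\eta)\|u-x^\star\|$.

Since $\mathbf Bf=x+\mathbf Kx$, we have $u=x+\mathbf K(x-z)$. Hence
$$\begin{aligned}\|x-z\|&\le\|x-u\|+(1+\eta)\|u-x^\star\|\\&\le(2+\eta)\|\mathbf K(x-z)\|+(1+\eta)\|x-x^\star\|\\&\le7\eta\|x-z\|+(1+\eta)^2\sigma_{\mathbf s}(f).\end{aligned}$$
Using $\|\mathbf A^{-1}\|\le(1-\eta)^{-1}$, we obtain
$$\|f-f^\sharp\|\le\frac{(1+\eta)^2}{(1-\eta)(1-7\eta)}\,\sigma_{\mathbf s}(f)\le\frac{\sigma_{\mathbf s}(f)}{1-10\eta}\le(1+\epsilon)\,\sigma_{\mathbf s}(f).$$
This proves (a).

*The total number of samples.* Choose
$$\delta_l=\frac\delta2\Big(\frac{s_l}{s}+\frac1r\Big).$$
If $N_l\ge s$, then $\delta_l\ge\delta s_l/(2N_l)$, and so $M_l(\delta_l)\le2M_l(\delta)$. The $N_l$ grow geometrically, so the levels with $N_l<s$ contribute at most $Cs\le CM(\mathbf s,\delta)$ in total.

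*The running time.* Since $\sum_jt_j\le Cs$ and $\delta_l\ge\delta/(2r)$, the calls to proposition 3.3 take at most $Cs(r/\delta)^{C'}$ operations. Along with $z$ we compute $f^\sharp$ and $\mathbf Kz$ through
$$f^\sharp_j=z_j-((\mathbf A-\mathbf I)f^\sharp)_j,\qquad(\mathbf Kz)_j=((\mathbf B-\mathbf A)f^\sharp)_j .$$
By lemma 2.2(a), these are nonzero only on cubes which contain a cube carrying a nonzero entry of $z$. There are $O(s)$ such cubes at each scale, and each entry is a sum of boundedly many terms.

Subtracting one entry from a table changes one bucket and costs $O(r^2)$ operations. The total number of tables is polynomial in $r/\delta$. This proves (b). □

## 4.2 Computing the Daubechies coefficients

The function $f^\sharp$ is a finite combination of pieces of Daubechies scaling functions. If an output in $\Sigma_{\mathbf s}$ is preferred, one can apply iterative hard thresholding [6] without taking further samples.

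Let $\mathcal H$ denote best approximation from $\Sigma_{\mathbf s}$, and put
$$f^{(0)}=0,\qquad f^{(n+1)}=\mathcal H\big(f^{(n)}+\mathbf A^*(z-\mathbf Af^{(n)})\big).$$
We have $\|\mathcal Hh-f^\star\|\le2\|h-f^\star\|$ for all $h$, and $\|\mathbf I-\mathbf A^*\mathbf A\|\le3\eta$. On the event of success, $\|f^\sharp-f^\star\|\le3\sigma_{\mathbf s}(f)$, and therefore
$$\|f^{(n+1)}-f^\star\|\le\tfrac12\|f^{(n)}-f^\star\|+7\sigma_{\mathbf s}(f).$$
It follows that
$$\|f-f^{(n)}\|\le15\,\sigma_{\mathbf s}(f)+2^{-n}\|f\| .$$
By lemma 2.2(b) and (W2), each step involves only $O(s)$ wavelet coefficients.

# 5 Accuracy of the results

## 5.1 Coherence

For the lower bounds we need a summed version of the coherence estimates in [5]. Let $\mu_l(n)$ be the maximum of $\check\psi_\lambda(n)^2$ over the basis functions of level $l$.

**Lemma 5.1.** *We have $\sum_n\mu_l(n)\le C_0D$. Moreover, if $R>j_0$ and $g$ lies in the span of level $l$, then*
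$$\sum_{n\notin\mathcal B_l^R}\check g(n)^2\le C4^{-\gamma R}\|g\|^2 .$$

*Proof.* A basis function of level $l$ belongs to $X_{l+1}$. It can thus be written as $\sum_k(g^k)_{l,k}$ with $g^k\in X_1$, $\sum_k\|g^k\|^2=1$ and at most $C_0$ nonzero terms. By (3.1) and the Cauchy–Schwarz inequality,
$$\mu_l(2^la+n)\le C_02^{-ld}\sum_{i=1}^D\check\theta^i(a)^2\qquad(n\in G_l).$$
Summing over $n$ and $a$ proves the first claim.

Applying lemma 2.1 on each cube of side $2^{-l}$ shows that $g$ is within $C2^{-\gamma R}\|g\|$ of $S_{l+R}$. This handles the frequencies above the band.

Frequencies below the band exist only if $l\ge R$, and then $g\perp V_l$. Apply lemma 2.1 to the constant function on each cube of side $2^{R-l}$. By (W1), every $h\in S_{l-R}$ is then within $C2^{-\gamma R}\|h\|$ of $V_l$. Hence $|\langle g,h\rangle|\le C2^{-\gamma R}\|g\|\|h\|$, as required. □

## 5.2 Two hard families of signals

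The first family measures the cost of locating the coefficients. For each level with $s_l>0$, put $q_l=\lfloor N_l/s_l\rfloor$ and $\alpha_l=\sqrt{\log(2q_l)}$, and choose $s_l$ disjoint blocks of $q_l$ basis functions. In each block, independently, select one of the $2q_l$ functions $\pm\alpha_l\psi_\lambda$ uniformly at random.

Let $F\in\Sigma_{\mathbf s}$ be the sum of the selected functions. Then
$$\|F\|^2=H:=\sum_ls_l\log(2q_l)\ge\frac13\sum_ls_l\log\frac{eN_l}{s_l}. \tag{5.1}$$

**Lemma 5.2.** *For every $g\in\mathcal L^2$, we have $\mathbb P(\|F-g\|^2\le H/24)\le e^{-H/4}$.*

*Proof.* Consider a block in level $l$, and let $F'$ and $g'$ be the projections of $F$ and $g$ onto its span. The possible values of $F'$ are at distance at least $\sqrt2\,\alpha_l$ from each other. At most one of them is therefore at distance less than $\alpha_l/\sqrt2$ from $g'$. With $y=e^{-\alpha_l^2}=1/(2q_l)\le1/2$, we get
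$$\mathbb E\,e^{-6\|F'-g'\|^2}\le y+y^3\le\sqrt y .$$
Multiplying over the blocks gives $\mathbb E\,e^{-6\|F-g\|^2}\le e^{-H/2}$. Now apply Markov's inequality. □

The second family measures the cost of a small failure probability.

**Lemma 5.3.** *Let $\kappa\ge1$. There are $c,R>0$, depending only on the basis and $\kappa$, with the following property. Consider a scheme of accuracy $(\kappa,\delta)$ with $0<\delta\le1/8$, and let $\Omega^0$ be the set it samples on the input $0$. Then, for every $l$,*
$$\bar m:=\mathbb E\,|\Omega^0\cap\mathcal B_l^R|\ge c\min\{N_l,\ s_l\log(1/\delta)\}.$$

*Proof.* Assume $s_l>0$. Put $\eta=1/(4(\kappa+1)^2)$, and choose $R$ so that the factor $C4^{-\gamma R}$ in lemma 5.1 is at most $\eta$. Take $j$ and $u$ from (W3). Let $K$ be the largest power of two not exceeding $\min\{s_l,2^{jd}\}$. Then $K\ge cs_l$ and $2^{jd}\ge cN_l$.

Fix a subgroup of $G_j$ of index $K$. Let $\Gamma$ be a uniformly random coset, and put $P=|\Gamma|=2^{jd}/K$. Define
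$$g=2^{-jd/2}\sum_{k\in G_j}\Big(\sum_{n\in\Gamma}w_n(2^{-j}k)\Big)u_{j,k}.$$
The inner sum vanishes outside the annihilator of the subgroup, which has $K$ elements. Thus $g\in\Sigma_{\mathbf s}$. By (3.1),
$$\check g(2^ja+n)=\check u(a)\,\mathbb 1_\Gamma(n).$$

Let $Z$ be a uniformly random subset of $\Gamma$ with $\lfloor\eta P\rfloor$ elements. Obtain $f$ from $g$ by deleting all Walsh coefficients which lie outside $\mathcal B_l^R$ or have residue in $Z$. Then $\|f-g\|^2\le2\eta\|g\|^2$, which implies
$$\kappa\,\sigma_{\mathbf s}(\pm f)\le\kappa\|f-g\|<\|f\| .$$

If $\check f$ vanishes on $\Omega^0$, the scheme runs identically on $f$ and $-f$, and must fail on at least one of them. This event therefore has probability at most $2\delta$.

Let $t$ be the number of residues of $\Omega^0\cap\mathcal B_l^R$ which lie in $\Gamma$. Since $\mathbb Et\le\bar m/K$, we have $t\le t_0:=2\bar m/K$ with probability at least $1/2$. If $t_0>\eta P/2$, then $\bar m\ge cN_l$ and we are done.

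Otherwise, given $t\le t_0$ prescribed residues, the probability that $Z$ contains all of them is
$$\prod_{i<t}\frac{\lfloor\eta P\rfloor-i}{P-i}\ge(\eta/2)^{t_0}.$$
In that case $\check f$ vanishes on $\Omega^0$. Hence $2\delta\ge\frac12(\eta/2)^{t_0}$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, this gives $\bar m\ge cK\log(1/\delta)$. □

## 5.3 Lower bounds

For a single Fourier-sparse vector, an adaptive lower bound with a $\log\log N$ loss was proved in [17]. We avoid such a loss by rounding and clipping the samples of the hard signal.

**Theorem 5.4.** *Let $\kappa\ge1$. There are $c,R>0$, depending only on the wavelet basis and $\kappa$, such that every scheme of accuracy $(\kappa,\delta)$ with $0<\delta\le1/8$ satisfies the following.*

*(a) If the scheme, adaptive or not, always uses at most $m$ samples, then $m\ge c\,M(\mathbf s,\delta)$.*

*(b) If the scheme is nonadaptive, then $\mathbb E\,|\Omega\cap\mathcal B_l^R|\ge c\,M_l(\delta)$ for every $l$.*

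*Proof.* Note first that
$$M_l(\delta)\le s_l\log\frac{eN_l}{s_l}+\min\{N_l,\ s_l\log(1/\delta)\}.$$
Lemma 5.3 accounts for the second term. In (a) we sum that lemma over $l$, using the bounded overlap of the bands. It remains to account for the first term.

(a) Put $v(n)=\sum_ls_l\alpha_l^2\mu_l(n)$. By lemma 5.1, $\sum_nv(n)\le C_0DH$. Given the selected positions, $\check F(n)$ is a sum with independent random signs and variance at most $v(n)$. Hence $\mathbb E\,\check F(n)^4\le3v(n)^2$.

For a positive integer $Q$, define $\tilde F$ by rounding each $\check F(n)$ to a nearest point of
$$\{\,i\sqrt{v(n)}/Q:\ i\in\mathbb Z,\ |i|\le Q^2\,\}.$$
If $v(n)=0$, there is no rounding error. Otherwise the error is at most $\sqrt{v(n)}/Q$ when $|\check F(n)|\le Q\sqrt{v(n)}$. In the remaining case it is at most $|\check F(n)|\le\check F(n)^2/(Q\sqrt{v(n)})$. Consequently,
$$\mathbb E\|F-\tilde F\|^2\le4C_0DH/Q^2 .$$
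Choose $Q$, depending only on the basis and $\kappa$, so that with probability at least $7/8$,
$$\|F-\tilde F\|^2\le\frac{H}{24(\kappa+1)^2}. \tag{5.2}$$

Run the scheme on $\tilde F$. Since $\sigma_{\mathbf s}(\tilde F)\le\|F-\tilde F\|$, its output satisfies $\|F-f^\sharp\|^2\le H/24$ with probability at least $3/4$.

Once the randomness of the scheme is fixed, each sample has at most $2Q^2+1$ possible values. There are thus at most $(2Q^2+1)^m$ possible outputs, even for an adaptive scheme. Lemma 5.2 gives
$$\tfrac34\le(2Q^2+1)^m\,e^{-H/4}.$$
Hence $m\ge cH-C$. Lemma 5.3 gives $m\ge c$, and together these bounds imply $m\ge c'H$. Now use (5.1).

(b) Assume $s_l>0$, and construct $F$ and $H$ from level $l$ alone. Define $\tilde F$ as above, but set its coefficients outside $\mathcal B_l^R$ to zero. By lemma 5.1, (5.2) still holds with probability at least $7/8$ if $Q$ and $R$ are large enough.

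Put $\bar m=\mathbb E|\Omega\cap\mathcal B_l^R|$. With probability at least $3/4$, the scheme takes at most $4\bar m$ samples in the band. All its other samples are zero. The same count now gives
$$\tfrac12\le(2Q^2+1)^{4\bar m}\,e^{-H/4},$$
and we conclude as before. □

Letting $\delta\to0$ in (a) shows that a deterministic scheme with this guarantee needs order $\sum_{s_l>0}N_l$ samples. Randomness is therefore essential for subsampling, as it is for a single vector [11].

We next allow arbitrary measurements. The proof uses the Gaussian channel argument of Price and Woodruff [20], applied to the weighted signal $F$.

**Theorem 5.5.** *Let $\kappa\ge1$. Suppose a randomized method observes $m$ continuous linear functionals of $f$, chosen independently of $f$, and has accuracy $(\kappa,1/8)$. Then*
$$m\ge c_\kappa\sum_ls_l\log\frac{eN_l}{s_l}.$$

*Proof.* Put $\eta=1/(192(\kappa+1)^2)$. Let $Z$ be a centered Gaussian function, independent of $F$, whose covariance is $\eta$ times that of $F$. Then $\mathbb E\|Z\|^2=\eta H$. As in the previous proof, the output on $F+Z$ satisfies $\|F-f^\sharp\|^2\le H/24$ with probability at least $3/4$.

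If $F$ and $f^\sharp$ were independent, this event would have probability at most $e^{-H/4}$, by lemma 5.2. The data processing inequality for relative entropy therefore bounds their mutual information from below:
$$I(F;f^\sharp)\ge\tfrac3{16}H-\log2 .$$

Now fix the randomness of the method. The measurements of $F$ have mean zero and a covariance matrix $\Gamma$ of rank at most $m$. The measurements of $Z$ are Gaussian with covariance $\eta\Gamma$. Since the Gaussian maximizes entropy for a given covariance, the data carry at most $\frac m2\log(1+1/\eta)$ units of information about $F$. Thus
$$\tfrac m2\log(1+1/\eta)\ge\tfrac3{16}H-\log2 .$$
We also have $m\ge1$, since without measurements the method cannot recover both $\psi_\lambda$ and $-\psi_\lambda$. The result follows from (5.1). □

## 5.4 Flip test

The flip test suggests that a pattern which works for every distribution of the coefficients among the levels must be more expensive. We can now give the exact price.

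Let $N=\sum_{l\le r}N_l$ and $1\le s\le N$. Let $\sigma_{s,N}(f)$ be the error of best approximation by $s$ of the first $N$ basis functions.

**Corollary 5.6.** *Fix $\kappa>1$ and $0<\delta\le1/8$. Consider nonadaptive schemes which, for each $f\in\mathcal L^2$, satisfy $\|f-f^\sharp\|\le\kappa\,\sigma_{s,N}(f)$ with probability at least $1-\delta$. The least number of samples used by such a scheme is of order*
$$s\log^2(eN/s),$$
*with constants depending only on the basis, $\kappa$ and $\delta$.*

*Proof.* Put $s_l=\min\{s,N_l\}$ for $j_0\le l\le r$. Since the $N_l$ grow geometrically, $\sum_lM_l(\delta)$ is of order $s\log^2(eN/s)$. We have $\sigma_{\mathbf s}(f)\le\sigma_{s,N}(f)$, so theorem 4.1 gives the upper bound.

Conversely, for each $l$ the scheme has accuracy $(\kappa,\delta)$ for the sparsity vector which equals $s_l$ in level $l$ and zero elsewhere. Apply theorem 5.4(b) to each of these vectors and sum over $l$. □

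Freely designed measurements of the first $N$ wavelet coefficients achieve the same guarantee with $O(s\log(eN/s))$ measurements [14]. The loss for nonadaptive Hadamard sampling is thus exactly one factor $\log(eN/s)$ when the local sparsities are unknown.

# 6 Summary

We have determined, up to constants, the number of Hadamard samples needed for instance optimal recovery in a Daubechies basis, for every sparsity vector and every failure probability $\delta\le1/8$. When the local sparsities are known and $\delta$ is fixed, Hadamard sampling is of the same order as the best nonadaptive linear measurements. The slow decay of the Walsh–Daubechies matrix away from its diagonal affects only the constants.

The guarantee holds with high probability for each fixed function, and not simultaneously for all functions. The constants have not been optimized, and we make no claim about performance at practical image sizes. We do not know whether $\ell^1$-minimization attains the same bounds with these patterns, or whether adaptive sampling can remove the extra logarithm in corollary 5.6.
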